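\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\renewcommand{\S}{\mathbb S}
\newcommand{\E}{\mathcal E}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\pfof}[1]{\noindent{\bf Proof of Theorem~\ref{#1}: }}
\newcommand{\eproof}{\ $\blacksquare$\medskip}

\title{\sc The cost of nearly optimal structured mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
Let $\S$ be the Jordan or Lie algebra of an orthosymmetric scalar product defined by a unitary matrix, and let $X$ be an $n$-by-$p$ matrix of rank $p$. If $AX=B$ is solvable in $\S$, the least spectral norm of a solution is known to be $\|BX^\dagger\|$. We determine how close to this value one can come at limited cost. When $\|BX^\dagger\|$ is given, an explicit polynomial of degree $2m-1$ in the entries of $B$ and $\bar B$ is a solution that is optimal within the factor $\sec(\pi/(4m+2))$. This factor is exact. No polynomial formula of degree $2m$ does better if $p\ge 2m$ and $n-p\ge2$. For large $p$ and $n-p$, neither does any randomized method that applies a solution to a vector in $2m$ adaptive rounds of boundedly many products with $B$ and $B^H$. When $\|BX^\dagger\|$ is not given, no method that treats each vector separately, with a number of products independent of the dimension, improves on the factor $2/\sqrt3$ achieved by the solution of least Frobenius norm. Finally, for $p\ge4$ and $n-p\ge2$, optimal solutions cannot be chosen continuously, and the best Lipschitz constant of a $(1+\epsilon)$-optimal choice has order $1/\epsilon$ as $\epsilon\to0$.}

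\medskip\noindent{\bf Keywords.} Structured mapping problem, norm preserving dilation, Jordan and Lie algebras, Chebyshev polynomials, matrix-vector complexity, structured backward errors.

\medskip\noindent{\bf AMS subject classification:} 15A24, 15A60, 15A83, 47A20, 65Y20.

\section{Introduction}
Suppose that a large Hamiltonian matrix $\mathcal H$ has to be corrected so that it acquires a prescribed invariant pair $(X,D)$, as happens when a control system is made passive. The correction $\Delta$ must be Hamiltonian and satisfy
\[
\Delta X=B:=XD-\mathcal HX,
\]
and its spectral norm should be small. If $\mathcal H$ is sparse, or is available only through matrix-vector products, then one would like $\Delta$ to be sparse, or at least cheap to apply. These two wishes compete with each other.

The same conflict arises for any class $\S\subset\K^{n\times n}$ of structured matrices, where $\K=\R$ or $\C$. For $X,B\in\K^{n\times p}$ put $\S(X,B):=\{A\in\S:AX=B\}$, and call $B$ {\em admissible} if this set is nonempty. Every solution has spectral norm at least $\|BX^\dagger\|$. We call $A\in\S(X,B)$ {\em $\mu$-optimal} if $\|A\|\le\mu\|BX^\dagger\|$, and we study three problems.

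\medskip\noindent{\sc Problem 1.} {\bf (Polynomial solutions)} Find the least $\mu$ for which a polynomial formula of given degree yields a $\mu$-optimal solution for every admissible $B$ with $\|BX^\dagger\|=1$.

\medskip\noindent{\sc Problem 2.} {\bf (Matrix-free solutions)} Find the least $\mu$ for which a $\mu$-optimal solution can be applied to a vector in a given number of rounds of products with $B$ and $B^H$.

\medskip\noindent{\sc Problem 3.} {\bf (Sensitivity)} Find how strongly a $(1+\epsilon)$-optimal solution must vary with $B$.

\medskip
For the Jordan and Lie algebras described in Section~2, Mackey, Mackey and Tisseur~\cite{MMT} solved the mapping problem for $p=1$, and Adhikari and Alam~\cite{AA} solved it for all $p$. The solution of least Frobenius norm in~\cite{AA} is linear in $B$. The solutions of least spectral norm are $1$-optimal, but they involve inverse square roots of matrices that may be singular. They come from the dilation theorem of Davis, Kahan and Weinberger~\cite{DKW}, which has precursors in~\cite{Krein,Parrott}. Later work treats least-squares versions~\cite{AA2}, two-sided constraints~\cite{BS} and solvability in further classes of matrices~\cite{BGH}.

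The only earlier bound that we know for Problems 1--3 is that the linear solution is $2/\sqrt3$-optimal. This follows from the existence of a $1$-optimal solution and the fact that $2/\sqrt3$ is the norm of the Schur multiplier which erases one entry of a $2$-by-$2$ matrix; see~\cite{Liv,Lev}.

Our results are the following. Assume that $X$ has rank $p$, and put
\[
\mu_m:=\sec\frac{\pi}{4m+2},\qquad\text{so that}\quad \mu_1=\frac{2}{\sqrt3},\quad \mu_2\approx1.0515,\quad \mu_3\approx1.0257 .
\]
Given $\|BX^\dagger\|$, we construct a $\mu_m$-optimal solution which has degree $2m-1$ and can be applied in $2m-1$ rounds (Theorem~\ref{upper}). For $p\ge2m$ and $n-p\ge2$, the answer to Problem~1 in degrees $2m-1$ and $2m$ is exactly $\mu_m$ (Theorem~\ref{poly}). If $\|BX^\dagger\|$ is given, the same constant answers Problem~2 for $2m-1$ and $2m$ rounds in the limit of large $p$ and $n-p$. Here adaptivity, randomization and any fixed number $s\ge2$ of products per round are allowed (Theorem~\ref{known}). If $\|BX^\dagger\|$ is not given and vectors are treated separately, then in the same limit the answer is $2/\sqrt3$ for every fixed number of rounds (Theorem~\ref{unknown}). In that setting the Frobenius norm solution of~\cite{AA} is therefore also best possible for the spectral norm. For $p\ge4$ and $n-p\ge2$, Theorem~\ref{lip} answers Problem~3 for small $\epsilon$ up to an absolute constant.

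The lower bounds borrow two techniques from complexity theory. The first is to hide a parity in the signs of a weighted path, as in Berry et al.~\cite{BACS} and Montanaro and Shao~\cite{MS}. The second is to reduce arbitrary methods to Krylov methods. It goes back to Nemirovsky~\cite{Nem} and, for randomized methods, to Chewi et al.~\cite{Chewi}, who also compare Krylov data through their Gram matrices. For recent developments concerning linear systems, including Shamir's version of the reduction, see~\cite{DEM,Chen}. We prove the variant that we need.

\medskip\noindent{\bf Notation.} The symbol $\|\cdot\|$ stands for the spectral norm of a matrix and the Euclidean norm of a vector. We write $X^\dagger$ for the Moore--Penrose inverse, $\spn(X)$ for the column space, and $T_\ell$ for the Chebyshev polynomial with $T_\ell(\cos\omega)=\cos\ell\omega$. A matrix $A$ has bandwidth at most $b$ if $A_{ij}=0$ for $|i-j|>b$.

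\section{Structured matrices and polynomial dilations}
Fix $*\in\{T,H\}$ and a unitary $M\in\K^{n\times n}$ with $M^*=\pm M$. From now on $\S$ is one of the two algebras
\[
\mathbb J:=\{A:M^{-1}A^*M=A\},\qquad \mathbb L:=\{A:M^{-1}A^*M=-A\}.
\]
Equivalently, there is a sign $\tau\in\{1,-1\}$ such that $A\in\S$ if and only if $(MA)^*=\tau MA$. We assume throughout that $X\in\K^{n\times p}$ has rank $p$.

For admissible $B$ put $P:=XX^\dagger$, $Q:=I-P$ and $C:=MBX^\dagger$. Then $A\in\S(X,B)$ if and only if $H:=MA$ satisfies $H^*=\tau H$ and $HP=C$. These conditions fix the three blocks $P^*HP$, $Q^*HP$ and $P^*HQ$, which equal
\begin{equation}\label{blocks}
F_{11}:=P^*C,\qquad F_{21}:=Q^*C,\qquad F_{12}:=\tau C^*Q,
\end{equation}
respectively. They satisfy $F_{11}^*=\tau F_{11}$ and $F_{21}^*=\tau F_{12}$. The fourth block $Q^*HQ$ is free apart from its symmetry. Put $F:=F_{11}+F_{21}+F_{12}$. By~\cite[Theorem 3.3]{AA}, the solution of least Frobenius norm is the one whose fourth block vanishes, namely $M^{-1}F$, and the least spectral norm in $\S(X,B)$ is $\|BX^\dagger\|$.

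We shall fill the fourth block with a polynomial in the other three. Let $m\ge1$, $\ell:=2m+1$ and $\mu:=\mu_m$. Define $q_m$ by
\begin{equation}\label{q}
t\,q_m(t^2):=\frac{t(1-t^2)+\mu(\mu^2-1)\,T_\ell(t/\mu)}{(1-t^2)(\mu^2-t^2)} .
\end{equation}
The numerator is odd and has degree at most $\ell$. It vanishes at $t=\mu$ because $T_\ell(1)=1$, and at $t=1$ because $T_\ell(1/\mu)=\cos(\pi/2)=0$. Hence $q_1=0$, and $q_m$ is a real polynomial of degree $m-2$ for $m\ge2$. For example, $q_2=(5-\sqrt5)/2$. Without the Chebyshev term, (\ref{q}) would be $t/(\mu^2-t^2)$, which gives the central dilation of~\cite{DKW}. That term serves to cancel the poles.

\begin{theorem}[Polynomial dilation]\label{dil}
Suppose that $\mat{A_{11}\\A_{21}}$ and $\mat{A_{11}&A_{12}}$ are contractions. Then
\[
\left\|\mat{A_{11}&A_{12}\\A_{21}&-A_{21}\,q_m(A_{11}^HA_{11})\,A_{11}^HA_{12}}\right\|\le\mu_m .
\]
\end{theorem}

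\pf After adding zero rows or columns we may assume that $A_{11}$ is square. Let $A_{11}=U\Sigma V^H$ be a singular value decomposition and put $S:=(I-\Sigma^2)^{1/2}$. The hypotheses say that $A_{21}^HA_{21}\le VS^2V^H$ and $A_{12}A_{12}^H\le US^2U^H$. So, as in~\cite{DKW}, there are contractions $K$ and $L$ with $A_{21}=KSV^H$ and $A_{12}=USL$. The matrix in the theorem equals
\[
\mat{U&0\\0&K}\mat{\Sigma&S\\S&-S^2\Sigma\,q_m(\Sigma^2)}\mat{V^H&0\\0&L}.
\]
Up to a permutation, the middle factor is a direct sum of matrices
\[
h(t):=\mat{t&\sqrt{1-t^2}\\ \sqrt{1-t^2}&-\phi(t)},\qquad \phi(t):=(1-t^2)\,t\,q_m(t^2),\qquad 0\le t\le1 .
\]
By (\ref{q}),
\begin{align*}
(\mu\pm t)\det(\mu I\mp h(t))&=(\mu^2-t^2)(\mu\pm\phi(t))-(\mu\pm t)(1-t^2)\\
&=\mu(\mu^2-1)\bigl(1\pm T_\ell(t/\mu)\bigr)\ \ge\ 0 .
\end{align*}
The $(1,1)$ entries $\mu\mp t$ are positive. Thus both matrices $\mu I\mp h(t)$ are positive semidefinite, and $\|h(t)\|\le\mu$.\eproof

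\section{Solution of the polynomial and matrix-free problems}
We first make Problem~2 precise. A {\em $(k,s)$-method} knows $\S$, $M$ and $X$, and receives a vector $v\in\K^n$. In each of $k$ rounds it asks for at most $s$ products of the form $Bz$ or $B^Hz$. It then returns a vector $w$. The queries $z$ and the output $w$ may be arbitrary Borel functions of $v$, the answers from earlier rounds, and a random seed.

For admissible $B$ and $\beta>0$ define, with the blocks in (\ref{blocks}),
\begin{equation}\label{Phi}
\Phi_m(B;\beta):=M^{-1}\Bigl(F-\beta^{-2}F_{21}\,q_m(\beta^{-2}F_{11}^HF_{11})\,F_{11}^HF_{12}\Bigr).
\end{equation}
In particular $\Phi_1=M^{-1}F$ does not depend on $\beta$.

\begin{theorem}[Construction]\label{upper}
If $B$ is admissible and $\beta\ge\|BX^\dagger\|$, $\beta>0$, then $A:=\Phi_m(B;\beta)$ lies in $\S(X,B)$ and $\|A\|\le\mu_m\beta$. Moreover:
\begin{itemize}
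\item[(a)] For fixed $\beta$, the entries of $A$ are polynomials of degree at most $2m-1$ in the entries of $B$ and $\bar B$.
\item[(b)] Given $\beta$, a deterministic $(2m-1,2)$-method computes $Av$ with $2m$ products in total.
\item[(c)] If $P$ is diagonal and $F$ has bandwidth at most $b$, then $MA$ has bandwidth at most $(2m-1)b$.
\end{itemize}
\end{theorem}

\pf The matrix $MA-F$ is a real linear combination of the products
\[
W_j:=F_{21}(F_{11}^HF_{11})^jF_{11}^HF_{12},\qquad 0\le j\le m-2 .
\]
The operation $*$ reverses such a product, interchanges $F_{21}$ and $F_{12}$, and contributes a sign $\tau$ for each of the $2j+3$ factors. Hence $W_j^*=\tau W_j$. Since $W_jP=0$, we get $A\in\S(X,B)$. The first block column of $MA$ is $C$ and its first block row is $\tau C^*$. Both have norm $\|BX^\dagger\|$. Theorem~\ref{dil}, applied to the blocks $F_{ij}/\beta$ in orthonormal bases adapted to $P$ and $P^*$, gives the norm bound.

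Parts (a) and (c) follow by counting factors. For (b), note that applying any block in (\ref{blocks}), or its conjugate transpose, takes one product with $B$ or $B^H$. Compute $Cv$ and $F_{12}v$ in the first round. If $m\ge2$, Horner's rule needs $2m-3$ further rounds, and $F_{21}$ needs one.\eproof

The next three theorems show that this construction cannot be improved.

\begin{theorem}[Degree and bandwidth]\label{poly}
(a) Let $p\ge2m$ and $n-p\ge2$. Let the entries of $\Phi(B)$ be polynomials of degree at most $2m$ in the entries of $B$ and $\bar B$, with coefficients that may depend on $M$ and $X$. Suppose that $\Phi(B)\in\S(X,B)$ for all admissible $B$ with $\|BX^\dagger\|=1$. Then $\|\Phi(B)\|\ge\mu_m$ for one such $B$.

(b) Let $n\ge2m+2$. There are an $X$ consisting of $2m$ columns of $I$ and an admissible $B$, with $\|BX^\dagger\|=1$ and $F$ tridiagonal, such that $\|A\|\ge\mu_m$ whenever $A\in\S(X,B)$ and $MA$ has bandwidth at most $2m$.
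\end{theorem}

\begin{theorem}[Known norm]\label{known}
Let $k\le2m$ and $1\le\mu<\mu_m$, and suppose that $N:=\min\{\lfloor p/(2m)\rfloor,\lfloor(n-p)/2\rfloor\}\ge1$. For every $(k,s)$-method there are an admissible $B$ with $\|BX^\dagger\|=1$ and a vector $v$ such that
\[
\Pr\bigl\{w=Av\text{ for some $\mu$-optimal }A\in\S(X,B)\bigr\}\le\frac{4s}{N(\mu_m-\mu)^2}.
\]
\end{theorem}

In Theorem~\ref{known} the matrix $A$ may even depend on $v$. A routine that represents a matrix must use the same $A$ for all vectors. When the norm is unknown, this requirement matters already for two vectors.

\begin{theorem}[Unknown norm]\label{unknown}
Fix $k$, $s$, $1\le\mu<2/\sqrt3$ and $\delta>0$. There is an $n_0$ with the following property. If $p\ge n_0$ and $n-p\ge n_0$, then for every $(k,s)$-method there are an admissible $B$ and vectors $v,v'$ such that the outputs $w,w'$ of separate runs on $v$ and $v'$, with a common seed, satisfy
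\[
\Pr\bigl\{w=Av\text{ and }w'=Av'\text{ for some $\mu$-optimal }A\in\S(X,B)\bigr\}\le\tfrac12+\delta .
\]
\end{theorem}

\begin{remark}\rm
(a) Suppose that $\|BX^\dagger\|$ is given and $s\ge2$ is fixed. By Theorems~\ref{upper} and~\ref{known}, the number of rounds needed for the factor $1+\epsilon$ in all dimensions, with any fixed positive probability, is asymptotic to $\pi/\sqrt{8\epsilon}$ as $\epsilon\to0$.

(b) Some restriction on $p$ is necessary. For $p=1$ the Hermitian matrix $\mat{a&b^H\\b&-aI}$ is linear in its first column and has the same norm as that column.

(c) The number $k$ is fixed in Theorem~\ref{unknown}, and it includes any preprocessing. The randomized Lanczos method estimates $\|BX^\dagger\|$ within the factor $1+\epsilon$, with high probability, from $O(\epsilon^{-1/2}\log n)$ products~\cite{KW}. After that (\ref{Phi}) applies. We do not determine the slowest growth of $k$ with $n$ that suffices to beat $2/\sqrt3$.
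\end{remark}

It is enough to prove the lower bounds for real symmetric and skew-symmetric matrices. In the remaining proofs a {\em real problem} is a pair $(F,P)$ of real matrices such that $P$ is a diagonal projector, $F^T=\tau F$ and $QFQ=0$, where $Q:=I-P$. A {\em completion} is a real matrix $H$ with $H^T=\tau H$ and $HP=FP$.

\begin{lemma}[Reduction]\label{red}
Let $(F,P)$ be a real problem with $\mathrm{rank}\,P\le p$ and $\mathrm{rank}\,Q\le n-p$. Fix an isometry $U$ over $\K$ with $XX^\dagger U=UP$, and put
\[
B:=M^{-1}(U^H)^*FU^HX .
\]
Then $B$ is admissible and $\|BX^\dagger\|=\|FP\|$. If $A\in\S(X,B)$, then the entrywise real part $H:=\mathrm{Re}(U^*MAU)$ is a completion with $\|H\|\le\|A\|$.
\end{lemma}

\pf The matrix $M^{-1}(U^H)^*FU^H$ lies in $\S(X,B)$, and $MBX^\dagger=(U^H)^*FPU^H$ has norm $\|FP\|$. If $A\in\S(X,B)$, then $U^*MAUP=U^*MBX^\dagger U=FP$ and $(U^*MAU)^*=\tau U^*MAU$. Now take real parts.\eproof

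The isometry $U$ depends on $P$ but not on $F$. A product with $B$ or $B^H$ can be obtained from two real products with $F$. If $v$ is real and $w=AUv$, then $\mathrm{Re}(U^*Mw)=Hv$. So a $(k,s)$-method gives a method for real problems that makes $k$ rounds of $2s$ real products with $F$.

We now construct the extremal example. Let $\ell=2m+1$ and let $e_0,\dots,e_\ell$ be the standard basis of $\R^{\ell+1}$. For $i$ odd, $j$ even and $|i-j|=1$, put
\[
Z_{ij}:=\begin{cases}\mu_m/\sqrt2&\text{if $j=0$ or $i=\ell$},\\ \mu_m/2&\text{otherwise},\end{cases}
\]
and let all other entries of $Z$ be zero. Set
\[
J:=Z+\tau Z^T,\qquad P_0:=\diag(0,1,\dots,1,0).
\]
Thus $J$ is tridiagonal, and the free block couples the two ends of a weighted path.

\begin{lemma}[Extremal path]\label{path}
We have $\|JP_0\|=1$, and every completion $H$ of $(J,P_0)$ satisfies
\[
\|H\|\ge\mu_m+H_{\ell0}/\ell .
\]
\end{lemma}

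\pf The two terms of $JP_0=ZP_0+\tau(P_0Z)^T$ occupy disjoint rows and disjoint columns. They have the same norm, by the reflection $i\mapsto\ell-i$. The norm of $P_0Z$ is the spectral radius of the principal submatrix of $Z+Z^T$ with indices $0,\dots,\ell-1$. With $\omega:=\pi/(2\ell)$, this nonnegative matrix has the positive eigenvector
\[
\bigl(1/\sqrt2,\ \cos\omega,\ \cos2\omega,\ \dots,\ \cos(\ell-1)\omega\bigr)^T
\]
for the eigenvalue $\mu_m\cos\omega=1$. Hence $\|JP_0\|=1$.

The full matrix $Z+Z^T$ has the eigenvector $(1/\sqrt2,1,\dots,1,1/\sqrt2)^T$ for the eigenvalue $\mu_m$. Let $x$ and $y$ be its parts on the even and on the odd indices. Then $Jx=\mu_my$ and $\|x\|^2=\|y\|^2=\ell/2$. The matrix $H-J$ is supported on $\{0,\ell\}\times\{0,\ell\}$, where $J$ vanishes. Therefore
\[
\frac\ell2\,\|H\|\ge y^THx=\frac\ell2\,\mu_m+\frac12H_{\ell0},
\]
which is the second assertion.\eproof

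\pfof{poly} (a) For $\zeta\in\{1,-1\}^\ell$ put $D_\zeta:=\diag(1,\zeta_1,\zeta_1\zeta_2,\dots,\zeta_1\cdots\zeta_\ell)$. Since $J$ is tridiagonal with zero diagonal, $J_\zeta:=D_\zeta JD_\zeta$ is linear in $\zeta$. Lemma~\ref{red} turns $(J_\zeta,P_0)$ into an admissible $B_\zeta$ with $\|B_\zeta X^\dagger\|=1$. It turns $\Phi(B_\zeta)$ into a completion $H_\zeta$ whose entries have degree at most $\ell-1$ in $\zeta$. Applying Lemma~\ref{path} to $D_\zeta H_\zeta D_\zeta$ gives
\[
\|\Phi(B_\zeta)\|\ge\mu_m+\zeta_1\cdots\zeta_\ell\,(H_\zeta)_{\ell0}/\ell .
\]
Each monomial of $(H_\zeta)_{\ell0}$ omits some $\zeta_i$, so the last term has mean zero over all $\zeta$. This proves (a).

(b) Let $U$ consist of the first $\ell+1$ columns of $I$, put $X:=U[e_1,\dots,e_{\ell-1}]$, and apply Lemma~\ref{red} to $(J,P_0)$. Bandwidth at most $\ell-1$ forces $H_{\ell0}=0$, and Lemma~\ref{path} gives the result.\eproof

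For the two remaining theorems we hide the example by a random rotation. Fix a real problem $(F,P)$, a real vector $v$, and a deterministic method that makes $k$ rounds of $2s$ real products. Let $V$ be Haar distributed in the group of real orthogonal matrices that commute with $P$. Let $w$ be the output of the method for the matrix $VFV^T$ and the vector $Vv$. Put $r:=2ks+1$. Given vectors $g_1,\dots,g_r$, let $Y$ be the matrix whose columns, in a fixed order, are
\[
\Pi_jF\,\Pi_{j-1}\cdots F\,\Pi_0\,x,\qquad 0\le j\le k,\quad \Pi_0,\dots,\Pi_j\in\{P,Q\},\quad x\in\{v,g_1,\dots,g_r\}.
\]

\begin{lemma}[Simulation]\label{sim}
The matrix $V$ can be coupled with standard Gaussian vectors $g_1,\dots,g_r$, independent of each other, so that
\begin{itemize}
\item[(a)] $V^Tw\in\spn(Y)$ almost surely;
\item[(b)] the conditional law of $(VY,w)$ given $g_1,\dots,g_r$ depends on $F,v,g_1,\dots,g_r$ only through $Y^TY$.
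\end{itemize}
\end{lemma}

\pf We define $V$ gradually, as an isometry that commutes with $P$, on the span $\mathcal X$ of the columns of $Y$ treated so far. This span is $P$-invariant. There are two kinds of step.

A {\em forward step} treats a column $y\in\spn(\Pi)$, where $\Pi\in\{P,Q\}$. If $y\in\mathcal X$ there is nothing to do. Otherwise we map the normalized component of $y$ orthogonal to $\mathcal X$ to a uniformly random unit vector in $\spn(\Pi)\cap(V\mathcal X)^\perp$.

A {\em backward step} takes the $i$th query $z$ and a projector $\Pi\in\{P,Q\}$, and treats the column $\Pi g_i$. If $\spn(\Pi)\subset\mathcal X$ there is nothing to do. Otherwise let $a$ be the normalized component of $\Pi z$ orthogonal to $V\mathcal X$. If that component is zero, let $a$ be a uniformly random unit vector in $\spn(\Pi)\cap(V\mathcal X)^\perp$. Let $b$ be the normalized component of $\Pi g_i$ orthogonal to $\mathcal X$, and set $Vb:=a$. After the step, $\Pi z\in V\mathcal X$.

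Begin with forward steps for $Pv$ and $Qv$, which define $Vv$. In each round, first make both backward steps for every query. Then make forward steps for $PFy$ and $QFy$, for all columns $y$ treated up to that moment. Now the answers $VFV^Tz$ are defined. After round $j$, only columns with at most $j$ factors $F$ have been treated. After round $k$, make the backward steps for $w$, regarded as query number $r$. This ensures (a). Finally, treat the remaining columns by forward steps, and extend $V$ uniformly at random to an element of the group.

We check that $V$ is Haar distributed. A uniformly random extension of $V|_{\mathcal X}$ maps a given unit vector of $\spn(\Pi)\cap\mathcal X^\perp$ to a uniform unit vector of $\spn(\Pi)\cap(V\mathcal X)^\perp$. Its inverse has the corresponding property. Conditioned on either of these vectors, it is uniform among the extensions that remain. In a backward step $\Pi g_i$ is independent of all earlier steps, so $b$ is uniform. Thus, given the past, making one step of either kind and then extending uniformly yields the same law as extending uniformly at once. Induction from the last step to the first shows that $V$ is Haar distributed.

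For (b), observe that the coefficients of all orthogonalizations among columns of $Y$ are determined by $Y^TY$. A query is a linear combination of vectors $Vy$ that have already been defined. Its answer is the same combination of the vectors $VPFy+VQFy$. Hence $VY$ and $w$ can be generated from $Y^TY$ and fresh randomness alone.\eproof

Below, the space is $\R^{\ell+1}\otimes\R^\nu$ for some $\nu$, and $P=P_0\otimes I$. If $x=\sum_je_j\otimes x_j$, we call $x_0,\dots,x_\ell$ the {\em blocks} of $x$. The blocks of $g_1,\dots,g_r$ are the columns of a standard Gaussian matrix $G\in\R^{\nu\times d}$, where $d:=(\ell+1)r$. All estimates are made for a fixed seed and a random $V$, and they are uniform in the method and the seed. Averaging over the seed and then fixing a suitable $V$ gives the stated results.

\medskip
\pfof{known} Take $F:=J\otimes I_N$ and $v:=e_0\otimes f$ with a unit vector $f$. Then $\|FP\|=1$. Let $y$ be the last block of $V^Tw$. Since $J$ is tridiagonal and $k<\ell$, the columns of $Y$ that come from $v$ have last block zero. All blocks of the other columns lie in $\spn(G)$. By Lemma~\ref{sim}(a), $y\in\spn(G)$.

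If the method succeeds, then $V^Tw=Hv$ for a completion $H$ of $(F,P)$ with $\|H\|\le\mu$. The compression of $H$ to $\R^{\ell+1}\otimes f$ is a completion of $(J,P_0)$ whose $(\ell,0)$ entry is $f^Ty$. Lemma~\ref{path} gives
\[
\ell(\mu_m-\mu)\le|f^Ty|\le\mu\,\|GG^\dagger f\| .
\]
By rotation invariance, $\|GG^\dagger f\|^2$ has mean at most $d/N$. By Markov's inequality, the probability of success is at most $\mu^2d/(N\ell^2(\mu_m-\mu)^2)$. Finally, $\mu^2\le4/3$ and $d\le(\ell+1)(2\ell-1)s\le3\ell^2s$.\eproof

\pfof{unknown} We compare two problems that the run on $v$ cannot tell apart. In the first, that run must correct the linear solution. In the second, the run on $v'$ cannot reproduce the correction.

We may assume that $k\ge3$. Take $m=1$ and $\ell=3$, and put $\eta:=3(\mu_1-\mu)>0$. Let $\theta_a:=a/(2k)$ for $0\le a\le2k$. For a number $\lambda\ge1$, to be chosen in terms of $k$ and $\eta$, define
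\[
\Theta_0:=\diag(1,0,\dots,0)\oplus\bigoplus_a\theta_aI_N,\qquad
\Theta_1:=\diag(1,\lambda,2\lambda,\dots,(k+1)\lambda)\oplus\bigoplus_a\theta_aI_N .
\]
In both cases the first summand has order $k+2$, and we denote its basis vectors by $f_0,\dots,f_{k+1}$. Put $F^{(i)}:=J\otimes\Theta_i$, so that $\|F^{(0)}P\|=1$ and $\|F^{(1)}P\|=(k+1)\lambda$. Put
\[
\xi:=f_0+\lambda^{-2}(f_1+\dots+f_{k+1}),\qquad v:=e_0\otimes f_0,\qquad v':=e_0\otimes\xi,\qquad u:=e_3\otimes f_0 .
\]
Run the method on $Vv$ and on $Vv'$ with the matrix $VF^{(i)}V^T$, and write $\Pr_i$ for probabilities in this experiment. Consider the event
\[
\E:=\{\,\|w\|\le\mu\ \text{ and }\ |(Vu)^Tw|\ge\eta\,\}.
\]
Let $\gamma_h:=G^Tf_h$, and let $G_a$ be the $N$-by-$d$ part of $G$ that belongs to $\theta_aI_N$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ with $k,s,\lambda$ fixed.

\medskip\noindent{\bf Step 1.} {\em For $i=0$, success implies $\E$.} Compress the completion to $\R^4\otimes f_0$ and apply Lemma~\ref{path}.

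\medskip\noindent{\bf Step 2.} {\em We have $\Pr_0(\E)-\Pr_1(\E)=o(1)$.} Apply Lemma~\ref{sim} to the run on $Vv$. The vector $u$ is a multiple of the column $QFPFPFQv$ of $Y$, with the same factor for $F=F^{(0)}$ and $F=F^{(1)}$. So $\E$ is determined by $(VY,w)$. By Lemma~\ref{sim}(b), it suffices to show that the two laws of $Y^TY$ have total variation distance $o(1)$.

The matrix $Y^TY$ is a function, the same for both $i$, of $\gamma_0$ and the matrices $G^T\Theta_i^jG$ with $0\le j\le2k$. Let $L_a$ be the Lagrange basis polynomials for the nodes $\theta_a$. Then, for $0\le j\le2k$,
\[
G^T\Theta_i^jG=\sum_a\theta_a^j\,(W_a+\Delta_{a,i}),\qquad W_a:=G_a^TG_a,\quad \Delta_{a,i}:=\sum_{h=0}^{k+1}L_a(f_h^T\Theta_if_h)\,\gamma_h\gamma_h^T .
\]
The $W_a$ are independent of each other and of the $\gamma_h$. For $N\ge d$, each has the Wishart density, which is proportional to $(\det W)^{(N-d-1)/2}e^{-\mathrm{Tr}(W)/2}$ on positive definite matrices. For a fixed symmetric $\Delta$, the ratio of the density of $W_a+\Delta$ to that of $W_a$, evaluated at $W_a$, is
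\[
\det(I-W_a^{-1}\Delta)^{(N-d-1)/2}\,e^{\mathrm{Tr}(\Delta)/2}
\]
whenever $W_a-\Delta$ is positive definite. Since $W_a/N\to I$ in probability, this ratio tends to $1$ in probability. Hence $W_a+\Delta$ and $W_a$ have total variation distance $o(1)$. Now condition on the $\gamma_h$, whose law does not depend on $N$, and use dominated convergence.

\medskip\noindent{\bf Step 3.} {\em For $i=1$ and large $\lambda$, success and $\E$ occur together with probability $o(1)$.} Suppose that both occur. Then
\[
\|w'-w\|\le\mu(k+1)\lambda\,\|v'-v\|\le\kappa_1/\lambda,\qquad \kappa_1:=2(k+1)^{3/2}.
\]
If $\lambda\ge2\kappa_1$, it follows that $\|w'\|\le2$. The event in question depends only on $V$, so we may now use the coupling of Lemma~\ref{sim} for the run on $Vv'$. By part (a), the last block of $V^Tw'$ has the form
\[
y=\psi(\Theta_1)\xi+\sum_{j=0}^k\Theta_1^jGc_j,\qquad \psi(t)=\sum_{j=3}^k\psi_jt^j,\qquad c_j\in\R^d .
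\]
Here $\psi$ starts in degree three because three factors $J$ are needed to get from $e_0$ to $e_3$.

Put $c(t):=\sum_jt^jc_j$. With probability $1-o(1)$, all $G_a$ have smallest singular value at least $\sqrt N/2$, and $\|\gamma_h\|\le N^{1/4}$ for all $h$. Assume this. The part of $y$ that belongs to $\theta_aI_N$ is $G_ac(\theta_a)$, so $\|c(\theta_a)\|\le4/\sqrt N$. By interpolation, $c(t)=O(N^{-1/2})$ for each fixed $t$. Therefore
\[
f_0^Ty=\psi(1)+O(N^{-1/4}),\qquad f_h^Ty=\lambda^{-2}\psi(h\lambda)+O(N^{-1/4})\quad(1\le h\le k+1).
\]
For large $N$ this gives $|\psi(h\lambda)|\le3\lambda^2$ for $1\le h\le k+1$. The polynomial $t\mapsto\psi(\lambda t)$ has degree at most $k$, so its coefficients are bounded by $\kappa_2\lambda^2$, where $\kappa_2$ depends only on $k$. Thus $|\psi_j|\le\kappa_2\lambda^{2-j}$ and $|\psi(1)|\le k\kappa_2/\lambda$. Since $(Vu)^Tw'=f_0^Ty$, we obtain
\[
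|(Vu)^Tw|\le(\kappa_1+k\kappa_2)/\lambda+O(N^{-1/4}).
\]
Choose $\lambda\ge2\kappa_1$ so that the first term is at most $\eta/2$. For large $N$ this contradicts $\E$.

\medskip
The three steps give
\[
\Pr\nolimits_0(\text{success})+\Pr\nolimits_1(\text{success})\le\Pr\nolimits_0(\E)+1-\Pr\nolimits_1(\E)+o(1)=1+o(1).
\]
Fix $N$ so that the right side is at most $1+2\delta$, and let $n_0$ be the common rank of $P$ and $Q$. After averaging over the seed, one of the two problems has success probability at most $1/2+\delta$.\eproof

\section{Applications to structured backward errors}
Let $A\in\S$ and $D\in\K^{p\times p}$, and suppose that the residual $B:=XD-AX$ is admissible and nonzero. The structured backward error of $(X,D)$ as an invariant pair of $A$ is
\[
\eta^\S(A,X,D):=\min\{\|E\|:E\in\S,\ (A+E)X=XD\}.
\]
It equals $\|BX^\dagger\|$ by~\cite{AA}. Our results describe the cost of a perturbation that nearly attains it.

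\begin{corollary}
Let $\beta:=\eta^\S(A,X,D)$. The matrix $E:=\Phi_m(B;\beta)\in\S$ satisfies $(A+E)X=XD$ and $\|E\|\le\mu_m\beta$. Given $\beta$, it can be applied to a vector with $2m$ products with $A$ or $A^H$. The lower bounds of Theorems~\ref{known} and~\ref{unknown} remain valid, already for $D=0$, for methods that query $A$ and $A^H$ instead of $B$ and $B^H$.
\end{corollary}

\pf The assertions on $E$ follow from Theorem~\ref{upper}. For the lower bounds take $A:=-M^{-1}(U^H)^*FU^H$ in Lemma~\ref{red}. A product with $A$ or $A^H$ can again be obtained from two real products with $F$, and the proofs used nothing else.\eproof

\subsection{Sensitivity of nearly optimal perturbations}
The admissible residuals form a real vector space, which we equip with the norm $\|BX^\dagger\|$. The backward error is then a $1$-Lipschitz function of $B$. The perturbations that attain it behave much worse. Call a map $\Phi$ on this space an {\em $\epsilon$-selection} if $\Phi(B)$ is a $(1+\epsilon)$-optimal element of $\S(X,B)$ for every $B$. Let $\mathrm{Lip}(\epsilon)$ be the infimum of the Lipschitz constants of $\epsilon$-selections, with the spectral norm on $\S$.

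We use Sarantopoulos' extension of Markov's polynomial inequality~\cite{Sar}. It states that if a real polynomial of degree at most $k$ on a real Banach space is bounded by $1$ in modulus on the unit ball, then its derivative has norm at most $k^2$ on that ball.

\begin{theorem}[Sensitivity]\label{lip}
Let $p\ge4$ and $n-p\ge2$. There is no continuous $0$-selection, and
\[
\frac1{60\,\epsilon}\le\mathrm{Lip}(\epsilon)\le\frac3\epsilon\qquad\text{for }0<\epsilon\le\frac1{100}.
\]
\end{theorem}

\pf For the upper bound let $m$ be minimal with $\mu_m\le1+\epsilon$, and put $k:=2m-1$. Then $m\ge2$ and $\sec(\pi/(2k))=\mu_{m-1}>1+\epsilon$. From $\cos x\ge1-x^2/2$ we get
\[
k^2\le\frac{\pi^2(1+\epsilon)}{8\epsilon}\le\frac5{4\epsilon}.
\]
By Theorem~\ref{upper}, $\Psi:=\Phi_m(\,\cdot\,;1)$ is a polynomial map of degree at most $k$ that is bounded by $\mu_m$ on the unit ball. Composing it with real linear functionals and using~\cite{Sar}, we see that it is $k^2\mu_m$-Lipschitz there. Put $\Phi(0):=0$ and $\Phi(B):=\beta\Psi(B/\beta)$, where $\beta=\|BX^\dagger\|$. This is an $\epsilon$-selection. If $B$ and $B'$ have norms $\beta\ge\beta'>0$ and distance $\rho$, then $B/\beta$ and $B'/\beta'$ have distance at most $2\rho/\beta$. Hence
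\[
\|\Phi(B)-\Phi(B')\|\le(\beta-\beta')\mu_m+\beta'k^2\mu_m\frac{2\rho}{\beta}\le\mu_m(1+2k^2)\rho\le\frac{3\rho}{\epsilon}.
\]

For the lower bound let $0<\delta\le1/24$, and put $a:=\sqrt{1-4\delta}$, $b:=\sqrt{3\delta}$, $c:=\sqrt{1-12\delta}$ and
\[
R(\alpha):=\mat{a&0&b\\0&-c&b\\b&b&\alpha},\qquad R'(\alpha):=\mat{c&0&b\\0&-a&b\\b&b&\alpha}.
\]
Then $a\ge0.9$, $c\ge0.7$ and $a-c=8\delta/(a+c)\le5\delta$. The first two columns of $R(\alpha)$ have Gram matrix $I-\delta\mat{1&-3\\-3&9}$, so they form a matrix of norm $1$.

Suppose that $\|R(\alpha)\|\le\mu$ with $\mu\ge1$. Take the Schur complement in $\mu I-R(\alpha)$ and use the identity $(1-t^2)/(\mu-t)=\mu+t-(\mu^2-1)/(\mu-t)$. This gives
\begin{align}
\alpha&\le\mu-\frac34\,\frac{1-a^2}{\mu-a}-\frac14\,\frac{1-c^2}{\mu+c}\nonumber\\
&=-\frac{3a}4+\frac c4+(\mu^2-1)\Bigl(\frac{3}{4(\mu-a)}+\frac1{4(\mu+c)}\Bigr)\ \le\ -\frac a2+\frac{\mu^2-1}{2\delta},\label{corner}
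\end{align}
because $c\le a$ and $\mu+c\ge\mu-a\ge2\delta$. The matrix $-R'(\alpha')$ is similar to $R(-\alpha')$ by a signed permutation that preserves the span of the first two coordinates. So if $\|R'(\alpha')\|\le\mu$, then (\ref{corner}) holds for $-\alpha'$.

Now take $P:=\diag(1,1,0,1,1,0)$ and
\[
F:=\mat{0&\tau R(0)\\R(0)&0},\qquad F':=\mat{0&\tau R'(0)\\R'(0)&0}.
\]
Lemma~\ref{red} gives admissible $B$ and $B'$ of norm $1$ at distance $a-c\le5\delta$. Let $\Phi$ be an $\epsilon$-selection and $\mu:=1+\epsilon$. The completions obtained from $\Phi(B)$ and $\Phi(B')$ have lower left blocks $R(\alpha)$ and $R'(\alpha')$ of norm at most $\mu$. By (\ref{corner}),
\[
\|\Phi(B)-\Phi(B')\|\ge\alpha'-\alpha\ge a-\frac{\mu^2-1}{\delta}.
\]
If $\epsilon=0$, let $\delta\to0$. Then $B$ and $B'$ have a common limit while the right side tends to $1$, so $\Phi$ is discontinuous. If $0<\epsilon\le1/100$, take $\delta:=2(\mu^2-1)\le4.02\,\epsilon<1/24$. The right side is then at least $0.4$, and the Lipschitz constant is at least $0.4/(5\delta)\ge1/(60\epsilon)$.\eproof

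\noindent{\bf Conclusion.} For the Jordan and Lie algebras considered here, structure does not increase the least spectral norm of a solution of $AX=B$, but approaching that norm has a definite cost. With the norm given and the dimensions large enough, degree $2m-1$ or $2m-1$ rounds of products yield exactly the factor $\sec(\pi/(4m+2))$, and (\ref{Phi}) attains it. Without the norm, a method that treats each vector separately needs a number of products that grows with the dimension in order to beat the linear solution. For $p\ge4$ and $n-p\ge2$, a factor $1+\epsilon$ close to $1$ also forces a Lipschitz constant of order $1/\epsilon$.

\end{document}
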